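# Embedding Nonexpansive Mappings in Nonexpansive Semigroups: Rigidity, Dimension and Roughness of Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift construction makes every nonexpansive self-mapping of a closed convex subset of a Hilbert space the time-one mapping of a nonexpansive semigroup in a larger Hilbert space. That space is infinite-dimensional, and the orbits are only Hölder continuous of order $1/2$. We show that in general one cannot do better.

For each $d\ge1$ we give a piecewise isometry of $\mathbb R^d$ for which, among semigroups that keep its fixed points fixed, the shift is the only embedding, up to isometry of the orbits. Consequently, $nd$ is the exact dimension needed for nonexpansive $n$th roots that keep fixed points fixed.

With no condition on fixed points, we show that the Baire-typical nonexpansive self-mapping of a bounded closed convex set of dimension at least two in a separable Hilbert space has no finite-dimensional embedding. In each of its embeddings, the orbit of a typical point of the set is nowhere differentiable and is Hölder continuous of no order above $1/2$. In contrast, every strict contraction has an embedding with Lipschitz orbits.

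*Keywords:* Nonexpansive semigroup; Embedding problem; Iterative root; Rigidity; Generic property

2010 Mathematics Subject Classification: 47H09; 47H20; 39B12; 52C25

## 1 Introduction

All Hilbert spaces in this paper are real. The letter $C$ stands for a nonempty closed convex subset of a Hilbert space $H$, and $P_C$ for the metric projection onto it. A mapping $Y:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(Y)$ denotes its fixed point set.

A family $\Im=\{T(t):t\ge0\}$ of nonexpansive self-mappings of a closed convex set $D$ is a *nonexpansive semigroup* if:

1. $T(0)=I$ and $T(s+t)=T(s)T(t)$ for $s,t\ge0$;
2. every orbit $t\mapsto T(t)x$ is continuous.

We write $F(\Im)$ for its set of common fixed points.

Iterative methods for semigroups use the means $\frac1t\int_0^tT(u)x\,du$, while those for a single mapping use the means $\frac1m\sum_{j<m}Y^jx$. Wen and Hu [1] state a convergence theorem for the first kind of mean. They record the version for the second kind as a corollary, without a derivation. This raises a question: in what way is a single nonexpansive mapping a special case of a nonexpansive semigroup?

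We therefore consider the following problem. Given a nonexpansive $Y:C\to C$, find a Hilbert space $E\supset H$, a closed convex set $D$ with $C\subset D\subset E$, and a nonexpansive semigroup $\Im$ on $D$ such that

$$T(1)x=Yx,\qquad \forall x\in C. \tag{1.1}$$

We call $\Im$ an *embedding* of $Y$. It is *finite-dimensional* if $D$ is, and *faithful* if $F(Y)\subset F(\Im)$. Faithfulness is needed if the semigroup is to be used for finding the fixed points of $Y$.

In the same setting, an *$n$th root* of $Y$ is a nonexpansive $U:D\to D$ with $U^n=Y$ on $C$. It is *faithful* if $F(Y)\subset F(U)$.

Two relatives of problem (1.1) have been studied.

(i) For linear operators, Eisner [2] investigated embeddings without enlarging the space. Bhat and Skeide [3] introduced an embedding by a shift on vector-valued functions, which Dahya [4] extended to commuting families of contractions. The same formula works for nonlinear mappings (Lemma 2.1), and we do not claim it as new.

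(ii) One may drop the semigroup law and ask only for a motion from $x$ to $Yx$ during which mutual distances never increase. Alexander [5] showed that for $Y$ on $\mathbb R^d$ there is always a smooth motion of this kind in $\mathbb R^{2d}$. Bezdek and Connelly [6] used it in proving the planar Kneser–Poulsen conjecture. Belk and Connelly [7] and Cheng, Tan and Zheng [8] showed by a "simplex with flaps" that $2d$ cannot be lowered for $d\ge2$.

In view of (ii), one might expect smooth finite-dimensional embeddings of mappings of $\mathbb R^d$. In this paper we show that the semigroup law rules them out.

- Theorem 3.1 gives a mapping $Z_d$ of $\mathbb R^d$ whose faithful embeddings all have the orbits of the shift. Corollary 3.4 deduces that faithful $n$th roots require dimension $nd$ in the worst case.
- Theorem 3.2 and Corollary 3.5 do not assume faithfulness. For bounded $C$ of dimension at least two in a separable space, they show that the exponent $1/2$ and infinite dimension are both unavoidable for the typical mapping.
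- Theorem 3.3 shows that strict contractions do have embeddings with Lipschitz orbits.

Our basic configuration is the simplex with flaps of [6–8], enlarged by a second layer of points, and the first part of Lemma 2.4 follows the rectangle argument of [8]. The main new step is to compare points at *different* times, which a semigroup permits and a general motion does not. The Baire category setting goes back to De Blasi and Myjak [9]; see also [10] for local perturbations of nonexpansive mappings.

## 2 Preliminaries

For a nonexpansive semigroup and $h>0$, the function

$$t\mapsto\|T(t+h)x-T(t)x\|\quad\text{is nonincreasing.} \tag{2.1}$$

We use two classical theorems.

*Kirszbraun's theorem* [11]: an $L$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.

*The generation theorem* [12, Theorems 3.1 and 4.1]: for a nonexpansive semigroup on $D$ there is a maximal monotone operator $\mathcal A$, with domain dense in $D$, such that for $x\in\operatorname{dom}\mathcal A$ the orbit $u(t)=T(t)x$ is Lipschitz and $-u'(t)\in\mathcal Au(t)$ almost everywhere.

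We identify $H$ with the constant functions in $L^2([0,1);H)$. Let $Y:C\to C$ be nonexpansive. For a $C$-valued $\xi$ in this space, put $\tilde\xi(k+\sigma)=Y^k\xi(\sigma)$ for integers $k\ge0$ and $0\le\sigma<1$. The *shift* of $Y$ is defined by

$$(S(t)\xi)(\sigma)=\tilde\xi(\sigma+t).$$

**Lemma 2.1** (cf. [3, 4]). *The shift is a faithful embedding of $Y$. For $x\in C$ and $s,t\in[0,1]$,*

$$\|S(t)x-S(s)x\|=|t-s|^{1/2}\|Yx-x\|. \tag{2.2}$$

*If $x=p+g$, $Yx=p-g$, $y=p'+g'$ and $Yy=p'-g'$, then*

$$\langle S(s)x,S(t)y\rangle=\langle p,p'\rangle+(1-2t)\langle p,g'\rangle+(1-2s)\langle g,p'\rangle+(1-2|t-s|)\langle g,g'\rangle. \tag{2.3}$$

*Proof.* The relation $\tilde\xi(u+1)=Y\tilde\xi(u)$ gives the semigroup law, (1.1) and faithfulness. It also shows that $\int_t^{t+1}\|\tilde\xi-\tilde\zeta\|^2$ is nonincreasing in $t$, so $S(t)$ is nonexpansive. Translations are continuous in $L^2_{\rm loc}$, so the orbits are continuous. For $t\in[0,1]$, the function $S(t)x$ equals $x$ on $[0,1-t)$ and $Yx$ on $[1-t,1)$. Integration gives (2.2) and (2.3). □

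The next lemma is a known regularizing effect (see [12, Chapter III]). We include the short proof.

**Lemma 2.2.** *Let $\Im$ be a nonexpansive semigroup on a finite-dimensional closed convex set $D$. For each $x\in D$ we have $\|T(1+h)x-T(1)x\|=O(h)$ as $h\downarrow0$.*

*Proof.* We may assume that $0$ is an interior point of $D$. Choose finitely many $a_i\in\operatorname{dom}\mathcal A$ whose convex hull contains a closed ball of radius $\rho>0$ about $0$, and choose $w_i\in\mathcal Aa_i$.

Let $u$ be an orbit starting in $\operatorname{dom}\mathcal A$ within distance $1$ of $x$. By monotonicity,

$$\langle u',u-a_i\rangle\le\|w_i\|\,\|u-a_i\|\le M\quad\text{a.e. on }[0,1],$$

with $M$ independent of $u$. Taking convex combinations of the $a_i$ gives $\rho\|u'\|\le M-\frac12(\|u\|^2)'$. So these orbits have uniformly bounded length on $[0,1]$. By approximation, the orbit of $x$ has finite length $\ell$ there. Now (2.1) gives $\lfloor1/h\rfloor\,\|T(1+h)x-T(1)x\|\le\ell$. □

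**Lemma 2.3.** *Let $X:C\to C$ be $L$-Lipschitz, let $L<L'\le1$ and $\varepsilon>0$, and let $x_0,\dots,x_m\in C$ be distinct. There is $\theta>0$ with the following property. Suppose that $\emptyset\ne\Sigma_j\subset C\cap B(x_j,\theta)$ and that $\phi_j:\Sigma_j\to C\cap B(Xx_j,\theta)$ is $L'$-Lipschitz for each $j$. Then the $\phi_j$ have a common $L'$-Lipschitz extension $X':C\to C$ with $\sup_C\|X'x-Xx\|\le\varepsilon$.*

*Proof.* Take $0<r\le\varepsilon/3$ smaller than half of each distance $\|x_i-x_j\|$, $i\ne j$, and put $\theta=(L'-L)r/8$. Let $X'=\phi_j$ on $\Sigma_j$, and let $X'=X$ outside the balls $B(x_j,r)$.

Where it is defined, $X'$ differs from $X$ by at most $2\theta$. Points $x,y$ in different pieces are at least $r/2$ apart, so

$$\|X'x-X'y\|\le L\|x-y\|+4\theta\le L'\|x-y\|.$$

Extend $X'$ by Kirszbraun's theorem and compose with $P_C$. For $x\in B(x_j,r)$, comparison with a point of $\Sigma_j$ gives $\|X'x-Xx\|\le2(r+\theta)+2\theta\le\varepsilon$. □

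We now define the rigid mappings. For $d\ge2$, let $e_0,\dots,e_d\in\mathbb R^d$ be unit vectors with $\langle e_i,e_j\rangle=-1/d$ for $i\ne j$, and put $\nu_i=-e_i$. Up to a factor, $\sum_ie_i=0$ is the only linear relation among them. Let

$$f_1(p)=\max\{0,p\},\qquad f_d(p)=\max\Big\{0,\ \max_i\langle p,\nu_i\rangle-\frac1d\Big\}\quad(d\ge2).$$

Each $z\in\mathbb R^d$ is uniquely of the form $p+g$ with $g\in\partial f_d(p)$, namely with $p=\operatorname{prox}_{f_d}z$. We then write $z=[p,g]$ and define

$$Z_d[p,g]=p-g.$$

Thus $Z_d=2\operatorname{prox}_{f_d}-I$. For example, $Z_1z$ equals $z$ for $z\le0$, equals $-z$ for $0\le z\le1$, and equals $z-2$ for $z\ge1$.

For $z=[p,g]$ and $w=[p',g']$ we have

$$\|z-w\|^2-\|Z_dz-Z_dw\|^2=4\langle p-p',g-g'\rangle\ge0. \tag{2.4}$$

So $Z_d$ is nonexpansive. Call the pair $z,w$ *tight* if this quantity vanishes. This happens if $p=p'$, if $g=g'$, or if $\partial f_d(p)=\partial f_d(p')$; in the last case, exchange $g$ and $g'$ in (2.4). In particular, $Z_d$ is a piecewise isometry.

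For $d\ge2$ we single out the finite set

$$\Gamma=\big\{[e_j,0],\ [e_j,\nu_i],\ [2e_j,\nu_i]\ :\ 0\le i,j\le d,\ i\ne j\big\}.$$

When $d=2$ it consists of fifteen points.

**Lemma 2.4.** *Let $d\ge2$, and let $\psi$ map $\Gamma$, or all of $\mathbb R^d$, into a Hilbert space $E$. Suppose that $\psi$ preserves the distance of every tight pair. Then there are $c\in E$, linear isometries $A,B:\mathbb R^d\to E$ and $\lambda\in\mathbb R$ such that*

$$\psi[p,g]=c+Ap+Bg,\qquad A^*B=\lambda I. \tag{2.5}$$

*Proof.* On a set of pairwise tight points, $\psi$ is the restriction of an affine isometry. It therefore preserves affine relations and inner products of differences within such a set.

First, the points $[e_j,0]$ are pairwise tight. Hence $\psi[e_j,0]=c+Ae_j$ for a linear isometry $A$.

Next, for $j,k\ne i$, the points $[e_j,0]$, $[e_k,0]$, $[e_j,\nu_i]$, $[e_k,\nu_i]$ are pairwise tight and form a rectangle, because $e_j-e_k\perp\nu_i$. So

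$$b_i=\psi[e_j,\nu_i]-\psi[e_j,0]$$

does not depend on $j\ne i$, and it is orthogonal to $A(e_j-e_k)$ for $j,k\ne i$.

Given $i,k$, choose $j\notin\{i,k\}$. The points $[e_j,0]$, $[e_j,\nu_i]$, $[e_j,\nu_k]$ are pairwise tight, so $\langle b_i,b_k\rangle=\langle\nu_i,\nu_k\rangle$. Thus $b_i=B\nu_i$ for a linear isometry $B$. The vectors $e_j-e_k$ with $j,k\ne i$ span $\nu_i^\perp$, so $A^*B\nu_i=\lambda_i\nu_i$ for some $\lambda_i$. Summing over $i$ shows that all the $\lambda_i$ are equal.

Similarly, for $i,k\ne j$, the points $[e_j,\nu_i]$, $[e_j,\nu_k]$, $[2e_j,\nu_i]$, $[2e_j,\nu_k]$ are pairwise tight and form a rectangle. So

$$a_j=\psi[2e_j,\nu_i]-\psi[e_j,\nu_i]$$

does not depend on $i\ne j$. Given $j,k$, choose $i\notin\{j,k\}$. The points with second coordinate $\nu_i$ are pairwise tight, whence

$$\langle a_j,a_k\rangle=\langle e_j,e_k\rangle,\qquad a_j-a_k=A(e_j-e_k).$$

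The first identity gives $\sum_ja_j=0$, and the second then gives $a_j=Ae_j$. This proves (2.5) on $\Gamma$.

Finally, suppose that $\psi$ is defined on $\mathbb R^d$. For fixed $g\in\{0,\nu_0,\dots,\nu_d\}$, the points $[p,g]$ are pairwise tight, and those in $\Gamma$ affinely span $\mathbb R^d$. So (2.5) holds for all of them. Every other point $[p,g]$ is a convex combination of such points with the same $p$, and points with the same $p$ are pairwise tight. Hence (2.5) holds everywhere. □

**Lemma 2.5.** *For $d\ge2$ there is $\gamma_d>0$ with the following property. Let $n\ge1$, and let $z_0,\dots,z_n$ be points of a Hilbert space, given for each $z\in\Gamma$. Suppose that for all $z,w\in\Gamma$,*

$$\|z_0-w_0\|=\|z-w\|,\qquad\|z_n-w_n\|=\|Z_dz-Z_dw\|,$$

$$\|z_{k+1}-w_{l+1}\|\le\|z_k-w_l\|\qquad(0\le k,l<n). \tag{2.6}$$

*Then $V:=\max_{z\in\Gamma}\|z_1-z_0\|^2\ge\gamma_d/n$.*

*Proof.* The constants in $O(\cdot)$ below depend only on $d$. The distance of a tight pair is the same at $k=0$ and at $k=n$, so by (2.6) it is the same for all $k$. Lemma 2.4 gives

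$$[p,g]_k=c_k+A_kp+B_kg,\qquad A_k^*B_k=\lambda_kI.$$

Comparing distances for the pair $[e_0,0]$, $[e_1,\nu_0]$, which is not tight, gives $\lambda_0=1$ and $\lambda_n=-1$. In particular, $A_0=B_0$.

For $0\le k<n$, put $\Delta_kz=z_{k+1}-z_k$, and define $\Delta_kA$ and $\Delta_kB$ likewise. By (2.6), $\|\Delta_kz\|^2\le V$. Call a sequence indexed by $k$ *steady* if each term differs from the initial one by $O(V)$.

Let $z,w$ be tight, and put $\delta=\|z-w\|$ and $W_k=\langle\Delta_kz,z_k-w_k\rangle$. Since $\|z_{k+1}-w_{k+1}\|=\|z_k-w_k\|=\delta$, expansion gives

$$\begin{aligned}
\|z_{k+1}-w_k\|^2&=\delta^2+2W_k+\|\Delta_kz\|^2,\\
\|z_k-w_{k+1}\|^2&=\delta^2-2W_k+\|\Delta_kw\|^2-\|\Delta_kz-\Delta_kw\|^2.
\end{aligned}$$

Both left sides are nonincreasing in $k$. The first identity gives $W_k\le W_0+O(V)$, and the second gives $W_k\ge W_0-O(V)$. So $W_k$ is steady.

Fix $u=\nu_0$, and take linear combinations over the tight partners of a given $z$.

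- The point $z=[e_j,0]$ has the partners $[e_l,0]$ and $[e_j,\nu_i]$. The vectors $e_j-e_l$ span $\mathbb R^d$, and so do the $\nu_i$ with $i\ne j$. Hence $\langle\Delta_kz,A_ku\rangle$ and $\langle\Delta_kz,B_ku\rangle$ are steady.
- The point $z=[e_1,\nu_0]$ has the partners $[e_l,\nu_0]$, $l\ne0$, and $[2e_1,\nu_0]$. The corresponding differences span $\mathbb R^d$. Hence $\langle\Delta_kz,A_ku\rangle$ is steady.

Now $(\Delta_kB)u=\Delta_k[e_1,\nu_0]-\Delta_k[e_1,0]$, and $(\Delta_kA)u$ is a fixed linear combination of the $\Delta_k[e_j,0]$. Both vectors therefore have norm $O(\sqrt V)$. Moreover, the first two terms on the right of

$$\lambda_{k+1}-\lambda_k=\langle(\Delta_kB)u,A_ku\rangle+\langle(\Delta_kA)u,B_ku\rangle+\langle(\Delta_kA)u,(\Delta_kB)u\rangle$$

are steady, and the third is $O(V)$. So $\lambda_{k+1}-\lambda_k$ is steady. Since $A_0=B_0$, its initial value satisfies

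$$\lambda_0-\lambda_1=\tfrac12\|A_1u-B_1u\|^2=\tfrac12\|(\Delta_0A)u-(\Delta_0B)u\|^2=O(V).$$

Thus every increment is $O(V)$, and $2=\lambda_0-\lambda_n=O(nV)$. □

## 3 Main results

**Theorem 3.1.** *Let $d\ge1$, and let $S$ be the shift of $Z_d$.*

*(a) If $U$ is a faithful $n$th root of $Z_d$, then*

$$\langle U^kx,U^ly\rangle=\langle S(k/n)x,S(l/n)y\rangle,\qquad \forall x,y\in\mathbb R^d,\ 0\le k,l\le n.$$

*(b) If $\Im$ is a faithful embedding of $Z_d$ in a space $E$, then there is a linear isometry $W:L^2([0,1);\mathbb R^d)\to E$, equal to the identity on $\mathbb R^d$, such that*

$$T(t)x=WS(t)x,\qquad\forall x\in\mathbb R^d,\ t\ge0.$$

*In particular, $\|T(t)x-T(s)x\|=|t-s|^{1/2}\|Z_dx-x\|$ for $x\in\mathbb R^d$ and $s,t\in[0,1]$.*

*Proof.* For $0\le k\le n$, the mapping $U^k$ preserves the distance of each tight pair. The points $z_k=U^kz$ satisfy (2.6) for all $z,w\in\mathbb R^d$. By (2.3), part (a) will follow once we show that

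$$U^k[p,g]=p+B_kg,\qquad B_0=I,\qquad B_k^*B_l=\Big(1-\frac{2|k-l|}n\Big)I, \tag{3.1}$$

where $B_0=I$ denotes the inclusion of $\mathbb R^d$.

First, let $d\ge2$. The points $e_j=[e_j,0]$ are fixed by $Z_d$, hence by $U$. So Lemma 2.4 gives $U^k[p,g]=p+B_kg$, with $B_0=I$, $B_n=-I$ and $B_0^*B_k=\lambda_kI$.

Given $i,i'$, choose $j\notin\{i,i'\}$ and apply (2.6) to $[e_j,\nu_i]$ and $[e_j,\nu_{i'}]$. This yields

$$\langle B_{k+1}\nu_i,B_{l+1}\nu_{i'}\rangle\ge\langle B_k\nu_i,B_l\nu_{i'}\rangle.$$

Both sides sum to zero over $i'$, so all these inequalities are equalities. Hence $B_{k+1}^*B_{l+1}=B_k^*B_l$, and therefore $B_k^*B_l=\lambda_{|k-l|}I$.

For $z=[e_1,\nu_0]$ and $w=[2e_1,\nu_0]$ we now have

$$\|z_k-w_l\|^2=3+\frac2d(\lambda_l-\lambda_k)-2\lambda_{|k-l|}.$$

By (2.6), $\lambda_{l+1}-\lambda_l\le\lambda_{k+1}-\lambda_k$ for all $k,l<n$. So the increments are all equal. Since $\lambda_0=1$ and $\lambda_n=-1$, we get $\lambda_k=1-2k/n$, which proves (3.1).

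Next, let $d=1$, and write $e$ for the vector $1\in\mathbb R\subset E$. The mapping $U^k$ fixes $(-\infty,0]$ pointwise and is isometric on $[0,1]$ and on $[1,\infty)$. So there are unit vectors $a_k,b_k$ with

$$U^k[0,g]=gb_k\quad(0\le g\le1),\qquad U^k[p,1]=b_k+pa_k\quad(p\ge0).$$

For $p>0$,

$$\|b_k+p(a_k+e)\|=\|U^k(p+1)-U^k(-p)\|\ge|Z_1(p+1)-Z_1(-p)|=|2p-1|.$$

Letting $p\to\infty$ gives $a_k=e$. Put $\lambda_k=\langle b_k,e\rangle$, and note that $b_0=e$ and $b_n=-e$. For $z=[p,1]$ and $w=[p',1]$,

$$\|z_k-w_l\|^2=(p-p')^2+2(p-p')(\lambda_k-\lambda_l)+\|b_k-b_l\|^2.$$

Since $p-p'$ is an arbitrary real number, (2.6) forces $\lambda_{k+1}-\lambda_{l+1}=\lambda_k-\lambda_l$. Again $\lambda_k=1-2k/n$.

Taking $p=p'$ shows that $\|b_{k+m}-b_k\|^2$ is nonincreasing in $k$. Its values at $k=0$ and $k=n-m$ are $2-2\lambda_m$ and $2+2\lambda_{n-m}$, and both equal $4m/n$. So it is constant, and (3.1) holds with $B_kg=gb_k$.

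Finally, we prove (b). Each $T(1/n)$ is a faithful $n$th root. By (a) and continuity,

$$\langle T(s)x,T(t)y\rangle=\langle S(s)x,S(t)y\rangle\qquad(s,t\in[0,1]).$$

Hence $S(t)x\mapsto T(t)x$ extends to a linear isometry $W$ on the closed span of these vectors. We have

$$S(t)x-x=\mathbf 1_{[1-t,1)}\,(Z_dx-x), \tag{3.2}$$

and the vectors $Z_dx-x=-2g$ span $\mathbb R^d$. So the closed span is all of $L^2([0,1);\mathbb R^d)$. Times $t>1$ are covered by the identity $T(t)x=T(t-\lfloor t\rfloor)Z_d^{\lfloor t\rfloor}x$ and its analogue for $S$. □

For bounded $C$, let $\mathcal N(C)$ be the complete metric space of nonexpansive self-mappings of $C$ with the uniform metric. A set is *residual* if its complement is a countable union of nowhere dense sets.

**Theorem 3.2.** *Let $C$ be a bounded closed convex subset of a separable Hilbert space, not contained in a line. Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(h)/\sqrt h\to0$ as $h\downarrow0$. Then there is a residual set $\mathcal R\subset\mathcal N(C)$ with the following property. For every $Y\in\mathcal R$ and every embedding of $Y$, faithful or not, the set of $x\in C$ such that*

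$$\limsup_{h\downarrow0}\frac{\|T(t+h)x-T(t)x\|}{\omega(h)}=\infty\qquad\text{for all }t\ge0 \tag{3.3}$$

*is residual in $C$.*

*Proof.* Let $O$ be a nonempty relatively open subset of $C$, and let $m,M\ge1$ be integers. Denote by $\mathcal M(O,m,M)$ the set of $Y\in\mathcal N(C)$ that have some embedding for which

$$\|T(m+1/n)x-T(m)x\|\le M\omega(1/n),\qquad\forall n\ge1, \tag{3.4}$$

holds at every $x\in O$. We shall show that this set is nowhere dense.

Take $\Gamma\subset\mathbb R^2$. Call $Y$ *marked* if there are $\eta>0$ and points $x^z\in O$, $z\in\Gamma$, such that for all $z,w\in\Gamma$,

$$\|Y^mx^z-Y^mx^w\|=\eta\|z-w\|,\qquad\|Y^{m+1}x^z-Y^{m+1}x^w\|=\eta\|Z_2z-Z_2w\|. \tag{3.5}$$

First, we show that marked mappings are dense. Fix $x_0\in O$. Any $Y\in\mathcal N(C)$ is approximated by the strict contractions $X=(1-\varepsilon)Y+\varepsilon x_0$.

After arbitrarily small changes that keep $X$ a strict contraction, we may assume that the points $x_j=X^jx_0$, $0\le j\le m$, are distinct. Indeed, suppose that $x_0,\dots,x_j$ are distinct. Choose $x_{j+1}\in C$ different from all of them and close to $Xx_j$. Then apply Lemma 2.3 with $L'<1$, $\Sigma_l=\{x_l\}$ and $\phi_l(x_l)=x_{l+1}$ for $l\le j$. This proves the claim by induction. Put $x_{m+1}=Xx_m$.

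Since $C$ is not contained in a line, there are $q\in C$, $\kappa>0$ and a linear isometry $J:\mathbb R^2\to H$ with $q+\kappa Jv\in C$ whenever $\|v\|\le3$. Both $\Gamma$ and $Z_2\Gamma$ lie in this disc of radius $3$. For $0<\tau<1$, put

$$\pi_j(v)=(1-\tau)x_j+\tau(q+\kappa Jv)\in C.$$

Define nonexpansive mappings on the sets $\Sigma_j=\pi_j(\Gamma)$ by

$$\phi_j(\pi_j(z))=\pi_{j+1}(z)\quad(j<m),\qquad\phi_m(\pi_m(z))=\pi_{m+1}(Z_2z).$$

For small $\tau$ we have $\Sigma_0\subset O$, and Lemma 2.3 applies with $L'=1$. It gives a nonexpansive mapping, as close to $X$ as we wish, that satisfies (3.5) with $x^z=\pi_0(z)$ and $\eta=\tau\kappa$.

Next, we show that no marked $Y$ lies in the closure of $\mathcal M(O,m,M)$. Suppose that $Y_r\to Y$, where $Y_r$ has an embedding $\{T_r(t)\}$ satisfying (3.4) on $O$. Fix $n$, and consider the finite configurations

$$\eta^{-1}T_r(m+k/n)x^z\qquad(z\in\Gamma,\ 0\le k\le n).$$

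They are bounded uniformly in $r$, by (2.1) and (3.4). Along a subsequence their Gram matrices converge. The limit is positive semidefinite, so it is the Gram matrix of points $z_k$ in a Euclidean space.

The inequalities (2.6) pass to the limit. Since $Y_r^m\to Y^m$ and $Y_r^{m+1}\to Y^{m+1}$, the remaining hypotheses of Lemma 2.5 follow from (3.5). That lemma and (3.4) give

$$\gamma_2\eta^2/n\le M^2\omega(1/n)^2.$$

This is false for large $n$. Hence $\mathcal M(O,m,M)$ is nowhere dense.

Finally, let $\mathcal R$ be the complement of the union of the sets $\mathcal M(O,m,M)$, where $O$ runs through a countable base of $C$ and $m,M$ through the positive integers. Take $Y\in\mathcal R$ and any embedding of $Y$. For each $m,M$, the set of $x\in C$ satisfying (3.4) is closed and has empty interior in $C$. Outside the union of these sets, the upper limit in (3.3) is infinite at every integer $t=m\ge1$. By (2.1), it is infinite at every $t\ge0$. □

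With $\omega(h)=\sqrt h/\log(e/h)$, the orbits in (3.3) are nowhere differentiable, and on no interval are they Hölder continuous of an order above $1/2$. In particular, they are not strong solutions of $-u'\in\mathcal Au$. By (2.1) and (2.2), the theorem fails for $\omega(h)=\sqrt h$, so its condition on $\omega$ is sharp.

The roughness disappears if $Y$ contracts by any fixed factor.

**Theorem 3.3.** *Let $Y:C\to C$ be $L$-Lipschitz with $0<L<1$, and let $q$ be its fixed point. Then $Y$ has a faithful embedding such that*

$$\|T(t)x-T(s)x\|\le\frac{18}{1-L}\,\|x-q\|\,|t-s|,\qquad\forall x\in C,\ s,t\ge0.$$

*Proof.* We may assume that $q=0$. Put $\theta=1-L$. Let $\chi$ be the continuous function on $[0,\infty)$ that equals $1$ on $[0,1]$, is affine on $[1,1+\theta^2]$, and vanishes afterwards. Define $\Phi:[0,\infty)\to L^2(0,\infty)$ by

$$\Phi(0)=0,\qquad\Phi(r)(u)=\chi(u/r^2)\quad(r>0).$$

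Then $\|\Phi(r)\|=r\|\chi\|\ge r$. Also $\Phi$ is $(4/\theta)$-Lipschitz, because

$$\|\partial_r\Phi(r)\|^2=4\int_0^\infty v^2\chi'(v)^2\,dv\le16/\theta^2.$$

For $0\le r\le r'$, the function $\Phi(r')-\Phi(r)$ vanishes on $(0,r^2)$. The restriction of $\Phi(r)$ to $(r^2,\infty)$ has norm at most $\theta r$. Therefore

$$|\langle\Phi(r),\Phi(r')-\Phi(r)\rangle|\le\theta\,\|\Phi(r)\|\,\|\Phi(r')-\Phi(r)\|. \tag{3.6}$$

First, we lift $Y$ to $H'=L^2((0,\infty);H)$. For $x,y\in H$, put

$$N(x,y)=\|\Phi(r)\|^2\|x-y\|^2+\|\Phi(r')-\Phi(r)\|^2\|x\|^2.$$

Since $\Phi(r')x-\Phi(r)y=\Phi(r)(x-y)+(\Phi(r')-\Phi(r))x$, inequality (3.6) gives

$$(1-\theta)N(x,y)\le\|\Phi(r')x-\Phi(r)y\|^2\le(1+\theta)N(x,y).$$

For $x,y\in C$ we have $N(Yx,Yy)\le L^2N(x,y)$, as $Y0=0$. Moreover,

$$L^2\,\frac{1+\theta}{1-\theta}=L(2-L)<1.$$

So the assignment $\Phi(r)x\mapsto\Phi(r)Yx$, for $r\ge0$ and $x\in C$, is well defined and nonexpansive. Extend it to a nonexpansive $Y':H'\to H'$ by Kirszbraun's theorem. Let $\{T(t)\}$ be the shift of $Y'$ on $E=L^2([0,1);H')$.

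Next, we place $H$ inside $E$ by means of nonconstant functions. Put

$$\varphi(u)=\Phi\big(\sqrt2\,|\sin\pi u|/\|\chi\|\big).$$

Then $\int_0^1\|\varphi\|^2=1$, so $x\mapsto\varphi(\cdot)x$ is a linear isometry of $H$ into $E$. We identify $H$ with its image. For $x\in C$,

$$(T(t)x)(\sigma)=\varphi(\sigma+t)\,Y^{\lfloor\sigma+t\rfloor}x.$$

Hence $T(1)x=Yx$ and $T(t)0=0$.

The function $\varphi$ vanishes at the integers and has Lipschitz constant at most $4\sqrt2\,\pi/\theta<18/\theta$. Also $\|Y^kx\|\le\|x\|$. Therefore $u\mapsto\varphi(u)Y^{\lfloor u\rfloor}x$ is Lipschitz on $[0,\infty)$ with constant $18\|x\|/\theta$, and the estimate follows. □

**Corollary 3.4.** *Let $n,d\ge1$. Every nonexpansive self-mapping of $\mathbb R^d$ has a faithful $n$th root on a Euclidean space of dimension $nd$. The mapping $Z_d$ has none in a space of smaller dimension.*

*Proof.* The functions that are constant on each interval $[k/n,(k+1)/n)$ form a space of dimension $nd$. It is invariant under $S(1/n)$, which is the required root. For $Z_d$, formula (3.2) shows that the vectors $S(k/n)x$, $0\le k\le n$, span this space. By Theorem 3.1(a), the vectors $U^kx$ span a space of the same dimension for any faithful $n$th root $U$. □

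**Corollary 3.5.** *For $d\ge2$, the mapping $Z_d$ has no finite-dimensional embedding, faithful or not. For $C$ as in Theorem 3.2, the same is true of every mapping in a residual subset of $\mathcal N(C)$.*

*Proof.* The second statement follows from Lemma 2.2 and Theorem 3.2 with $\omega(h)=h$.

For the first, note that $I-Z_d$ is continuous and bounded, so $Z_d$ is surjective by Brouwer's theorem. In a finite-dimensional embedding, Lemma 2.2 would therefore give $\|T(1/n)z-z\|=O(1/n)$ for each $z\in\Gamma$. This contradicts Lemma 2.5 applied to $z_k=T(k/n)z$. □

We return to the two kinds of mean in [1].

**Corollary 3.6.** *For the shift of any nonexpansive $Y:C\to C$, any $x\in C$ and any integer $m\ge1$,*

$$\Big\|\frac1m\int_0^mS(u)x\,du-\frac1m\sum_{j=0}^{m-1}Y^jx\Big\|=\frac{\|Y^mx-x\|}{\sqrt3\,m}.$$

*On the other hand, let $\Im$ be any faithful embedding of $Z_d$, and let $x\in\mathbb R^d\setminus F(Z_d)$. Then for no $t>0$ does $\frac1t\int_0^tT(u)x\,du$ belong to $\mathbb R^d$. In particular, it never equals a Cesàro mean of $Z_d$.*

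*Proof.* The integral $\int_0^tS(u)x\,du$ is the function

$$\sigma\mapsto\int_\sigma^{\sigma+t}Y^{\lfloor u\rfloor}x\,du.$$

For $t=m$ it equals $\sum_{j<m}Y^jx+\sigma(Y^mx-x)$, which gives the first statement.

In general its derivative is $Y^{\lfloor\sigma+t\rfloor}x-x$, so it is constant only if $x$ is a periodic point. But all periodic points of $Z_d$ are fixed. For $d=1$ this holds because $Z_1z\le z$. For $d\ge2$, the condition $g\ne0$ implies $\langle p,g\rangle>0$, and hence $\|Z_dz\|<\|z\|$ by (2.4) with $w=0$. Theorem 3.1(b) completes the proof. □

Thus, for mappings with bounded orbits, the shift recovers the discrete means asymptotically. An exact identification through a faithful embedding is in general impossible.

**Remark 3.1.** We do not know whether the conclusion of Theorem 3.2 holds when $C$ is a compact interval. Nor do we claim that the order $(1-L)^{-1}$ in Theorem 3.3 is optimal.
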